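# Sharp Soundness Thresholds for Common Knowledge Oracles under Iterated Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token oracle must keep its reporters honest when they hold side bets on its output. Williams and Peterson require these bets to be worth less than half the value $V$ of the reporting pool. We determine how large the bets can be if the truth is to follow from $k$ rounds of eliminating dominated strategies. We work in the non-cooperative model, with bets that depend only on the output, and assume that queriers adopt the pool belonging to the true outcome. No finite mechanism that allocates at most $V$ withstands bets of more than $\kappa_kV$ per reporter, where

$$\kappa_k=2k\ln\frac{1}{1-2^{-1/k}}=2k\ln k+O(k).$$

When tokens are sufficiently dispersed, every smaller constant is achieved. We prove this for dominant strategies ($\kappa_1=2\ln2$) with any finite number of outcomes, and for every $k$ with two outcomes.

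## I. Introduction

### A. Background

In the oracles of Williams and Peterson [1], which build on Augur [2], reporters vote with tokens, and later queriers discard the tokens that were used to lie. Let $V$ be the value that would be lost if every token were discarded, and let $I$ be the reporters' total benefit from a false output. The guarantees in [1] rest on the *economic soundness condition* $I<V/2$. That paper asks for mechanisms with dominant strategies, or at least without dishonest equilibria. It also conjectures that no public oracle can solve the *parasite problem*, in which outside bets raise $I$ without raising $V$.

Related designs also need funds comparable to the bets. Freeman, Lahaie and Pennock [3] settle a market at the fraction of affirmative votes, and obtain a truthful equilibrium with a budget proportional to the largest individual position. Liu et al. [4] require an attacker's slashable stake to cover its gain, and rely on a trusted reviewer. The Augur Lituus proposal [5] reports attack costs somewhat above the token's valuation, under a different attack model. Braun and Haeusle [6] use stochastic voting against bribery, and Mueller-Frank and Xiong [7] show that payment in a native coin is necessary for a strong form of robust implementation.

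Implementation theory suggests that reasoning can substitute for money. Abreu and Matsushima [8] cut a decision into $k$ slices and fine the first deviator, so that fines of order $1/k$ of the stakes suffice. Glazer and Rosenthal [9] objected to the many rounds of reasoning that this requires. Saran [10] studies implementation with bounded depth of reasoning, and Matsushima and Noda [11] bring implementation theory to smart contracts. We know of no earlier result giving the best possible rate of exchange between rounds of reasoning and a shared pool.

### B. Our Approach

We compute that rate, measuring bets by the largest amount $J$ that any one reporter has riding on the output. Under the assumptions of Section III we prove the following.

- Every finite oracle whose truthfulness follows from $k$ rounds of dominance has $J\le\kappa_kV$ (Theorem 1).
- If nobody owns more than a fraction $\theta$ of the pool, honesty can be made strictly dominant whenever $J<(1-2\theta)\kappa_1V$ (Theorem 2).
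- For two outcomes and sufficiently dispersed tokens, $k$ rounds of strict dominance achieve every constant below $\kappa_k$ (Theorem 3).

| $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa_k$ | 1.39 | 4.91 | 9.47 | 20.4 | 54.1 |

The threshold grows faster than the linear rate obtained by slicing. We also find its order of growth for any fixed number of outcomes (Theorem 4) and, with two outcomes and many equal holders, for the total benefit $I$ (Theorem 5).

Our constructions borrow the fork from [1, 2], the smoothing of the vote from [3, 6], and stepwise unravelling from [8]. Staggering rewards so that cooperation unravels step by step is also familiar from Winter [12]. The new ingredients are a stationary mixture of partly reasoned strategies, which gives the impossibility result, and an output rule that matches it.

## II. Definitions

Throughout, $\Omega$ is the finite set of outcomes that may be `True`, and $|\Omega|\ge2$. If `Invalid` may be `True`, it counts as one of them. We write $a_+=\max(a,0)$.

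**Definition** (*Oracle*). An *oracle with pool value* $V>0$ gives each of finitely many reporters $j$ a finite message set $M_j$. For each message profile $m$ it specifies a lottery $f(m)$ over $\Omega$. For each $\omega\in\Omega$ it also specifies payments satisfying

$$\pi_j^\omega(m)\ge0,\qquad \sum_j\pi_j^\omega(m)\le V.$$

Here $\pi_j^\omega(m)$ is the value of what $j$ receives if $\omega$ is `True`. The contract need not know $\omega$. It creates one successor pool for each outcome, and only the `True` pool has value. In the simple oracle of [1], $\pi_j^\omega$ is $V$ times the fraction of the pool with which $j$ reported $\omega$. Finite games with several stages are included through their normal forms.

**Definition** (*Side bet*). A *side bet* is a function $u_j:\Omega\to\mathbb R$. Its *exposure* is $\max u_j-\min u_j$. When $\omega$ is `True`, the reporters play the game $\Gamma(\omega,u)$ with payoffs

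$$\pi_j^\omega(m)+\sum_{\gamma\in\Omega}f_\gamma(m)\,u_j(\gamma).$$

**Definition** (*Elimination sequence*). An *elimination sequence of depth $k$* consists of nonempty sets $M_j=R_j^0\supseteq R_j^1\supseteq\dots\supseteq R_j^k$ with the following property. For each message in $R_j^{\ell-1}\setminus R_j^\ell$, some lottery over $R_j^\ell$ does at least as well for $j$ against every profile in $\prod_{i\ne j}R_i^{\ell-1}$. The sequence is *strict* if these lotteries always do strictly better. It is *truthful* if $f_\omega(m)=1$ for every $m\in\prod_jR_j^k$.

Deleting all strictly dominated strategies $k$ times gives an elimination sequence, and so does deleting all weakly dominated ones. Dominant strategies give a sequence of depth one. A strict truthful sequence implies that every Nash equilibrium returns `True`.

**Definition** (*Securing*). An oracle *secures $J$ at depth $k$* if $\Gamma(\omega,u)$ has a truthful elimination sequence of depth $k$ for every $\omega$ and all side bets of exposure at most $J$. It *strictly secures* $J$ if these sequences can be chosen strict.

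We prove impossibility for the weaker notion and give constructions for the stronger one.

## III. Assumptions

Reporters are risk neutral and know the `True` outcome. Until Section VIII they cannot make binding agreements. Side bets depend on the output and not on individual reports. The contract has access to unbiased randomness.

As in Theorem 2 of [1], we assume that queriers adopt the `True` successor pool. The contract may divide each successor pool as it likes. Fees on shares that it leaves unassigned are burned, so a given fraction of the `True` pool has a fixed value. Any bonds or rewards that an oracle can reallocate must be counted in $V$.

Our constructions use a pool of $N$ tokens, each of *mass* $1/N$. A reporter may use different tokens differently. Abstaining is treated as making a fixed default report. The pool is *$\theta$-dispersed* if no reporter owns mass greater than $\theta$.

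## IV. A Limit on Every Oracle

### A. Motivation

Suppose that reporters want the oracle to lie. They take a step toward the truth only if they are paid for the resulting loss on their bets. If each has already taken that step with probability $b$, then the payments for taking it sum to at most $V/b$. We construct one mixed profile in which every step, toward each of two outcomes, has already been taken with substantial probability.

### B. The Bound

**Theorem 1.** *If an oracle with pool value $V$ secures $J$ at depth $k$, then $J\le\kappa_kV$.*

*Proof.* Name two of the outcomes $0$ and $1$. For $\omega\in\{0,1\}$, consider the game in which $\omega$ is `True` and every reporter gains $J$ from any other output. Fix a truthful elimination sequence $(R_j^{\omega,\ell})$ for it. Let $D_j^{\omega,\ell}$ send each message eliminated in round $\ell$ to the lottery that replaces it, and fix the surviving messages. Extend this map linearly to lotteries.

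Put $\rho=2^{-1/k}$ and $c_\ell=\rho^{k+1-\ell}$, so that $c_1=1/2$ and $c_{k+1}=1$. The numbers

$$\beta_\ell=c_{\ell+1}-c_\ell=(1-\rho)c_{\ell+1},\qquad 1\le\ell\le k,$$

sum to $1/2$. Hence

$$A_j^\omega=\sum_{\ell=1}^k2\beta_\ell\,D_j^{\omega,\ell}\cdots D_j^{\omega,1}$$

is a Markov operator on the finite set $M_j$. Let $p_j^0$ be a stationary distribution of $A_j^1A_j^0$, and let $p_j^1=A_j^0p_j^0$. Then $A_j^\omega p_j^\omega=p_j^{1-\omega}$ for both values of $\omega$. Set $\sigma_j=(p_j^0+p_j^1)/2$.

Now fix $\omega$. Write $\mu_j^0=p_j^\omega$ and $\mu_j^\ell=D_j^{\omega,\ell}\mu_j^{\ell-1}$. By construction,

$$\sigma_j=c_1\mu_j^0+\sum_{\ell=1}^k\beta_\ell\mu_j^\ell.$$

We deform $\sigma$ into $\mu^k$ in $k$ passes. In pass $\ell$, the parameter $b$ runs from $\beta_\ell$ to $c_{\ell+1}$, and the reporters independently play

$$\sigma_j(b)=(c_{\ell+1}-b)\mu_j^{\ell-1}+b\mu_j^\ell+\sum_{s>\ell}\beta_s\mu_j^s.$$

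The first pass starts at $\sigma$, each pass ends where the next starts, and the last ends at $\mu^k$.

During pass $\ell$, every $\sigma_i(b)$ is supported on $R_i^{\omega,\ell-1}$. So $\mu_j^\ell$ does at least as well as $\mu_j^{\ell-1}$ against $\sigma_{-j}(b)$. Using twice that payments are non-negative, we get

$$J\Big[f_\omega\big(\mu_j^\ell,\sigma_{-j}(b)\big)-f_\omega\big(\mu_j^{\ell-1},\sigma_{-j}(b)\big)\Big]\le\pi_j^\omega\big(\mu_j^\ell,\sigma_{-j}(b)\big)\le\frac{\pi_j^\omega(\sigma(b))}{b}.$$

By multilinearity, the brackets sum over $j$ to the derivative of $f_\omega(\sigma(b))$. Therefore

$$J\,\frac{d}{db}f_\omega(\sigma(b))\le\frac Vb.$$

The right side integrates to $V\ln\frac1{1-\rho}$ over each pass. Since $f_\omega(\mu^k)=1$, we obtain

$$J\big(1-f_\omega(\sigma)\big)\le\tfrac12\kappa_kV.$$

This holds for both values of $\omega$ with the same $\sigma$. Adding the two inequalities and using $f_0(\sigma)+f_1(\sigma)\le1$ gives the result. ∎

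If surviving profiles may err with probability $\eta$, the same proof gives $(1-2\eta)J\le\kappa_kV$.

The theorem also limits backward induction. In a finite perfect-information game with at most $k$ moves on any path, every pure subgame-perfect equilibrium ends an elimination sequence of depth $k$: round $\ell$ fixes the equilibrium choices at nodes of height $\ell$.

Finally, idle rounds can be dropped, so a given oracle never needs depth above $\sum_j|M_j|$. Hence no finite oracle secures all exposures, at any depth. This proves the parasite conjecture of [1] for guarantees by iterated dominance in our model.

## V. An Optimal Dominant-Strategy Oracle, $\mathcal B$

### A. Construction

Each token reports an outcome. Let $x_\gamma$ be the mass reporting $\gamma$.

- If no outcome has mass above $1/2$, the oracle returns each $\gamma$ with probability $x_\gamma$.
- If $x_\gamma>1/2$, it returns $\gamma$ with probability $1+(\ln x_\gamma)/\kappa_1$. The other outcomes share the remaining probability in proportion to their masses.

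The two rules agree at $x_\gamma=1/2$, so the output lottery is continuous in $x$. A reporter who reports $\omega$ with mass $\mu$ receives the fraction $\mu/\max(x_\omega,1/2)$ of the successor pool for $\omega$. These fractions sum to at most one.

### B. Incentive Compatibility

**Theorem 2.** *Let $\Omega$ be any finite outcome space and let the pool be $\theta$-dispersed. In $\mathcal B$, reporting `True` with every token is strictly dominant for each reporter whose exposure is below $(1-2\theta)\kappa_1V$.*

*Proof.* Let $\omega$ be `True`. Fix the other reporters' messages, and let $j$ move mass at unit speed from a false outcome $\gamma$ to $\omega$. We bound the speed of the output lottery in total variation.

Put $g(x)=-\ln x/(\kappa_1(1-x))$. This function is decreasing, and $g(1/2)=1$. If the majority outcome has mass $x$, each other outcome has probability $g(x)$ times its mass. There are two cases.

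- The majority outcome is $\omega$ or $\gamma$. All other probabilities then move in the opposite direction to its probability, so the speed is $1/(\kappa_1x)$.
- The majority is a third outcome, or there is none. The speed is then $g(x)$ or $1$, and both are at most $2/\kappa_1$.

In each case the speed is at most $1/(\kappa_1\max(x_\omega,1/2))$. A side bet of exposure $J$ loses value at no more than $J$ times this rate.

Meanwhile $j$'s payment grows at rate $2V$ if $x_\omega<1/2$, and at rate $(V/x_\omega)(1-\mu/x_\omega)$ if $x_\omega>1/2$. Since $\mu\le\theta$, both rates are at least $(1-2\theta)V/\max(x_\omega,1/2)$. This exceeds the rate of loss, so moving any token to $\omega$ is strictly profitable. ∎

By Theorems 1 and 2, the best dominant-strategy constant as $\theta\to0$ is exactly $2\ln2$, for every finite outcome space.

## VI. The Ladder Oracle, $\mathcal L_k$

### A. Motivation

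Now let $\Omega=\{0,1\}$. We give each outcome a ladder with $k$ rungs. Almost the whole pool goes to the tokens one rung above the lowest well-populated level. Nobody wants to stay on that level, so it empties in one round of reasoning, and the same money can be offered again one rung higher.

The offer is worth about $V/b$ per unit mass when mass $b$ already stands on the higher rung. We need an output rule that responds to each climb as strongly as this allows, whichever outcome is `True`.

### B. Construction

Fix parameters $\delta,\varepsilon\in(0,1)$ and $\tau\in(0,1/2)$. For real $c$ and $b\ge0$, put

$$w(c,b)=\frac{\mathbf 1[c>\tau]}{b+\delta}.$$

This function is nondecreasing in $c$ and nonincreasing in $b$.

**Definition** (*Cells and levels*). Each token is placed in a cell $(\omega,s)$ with $\omega\in\{0,1\}$ and $1\le s\le k$. The *tally* $z=(x,y)$ lists the masses $x_s$ in $(0,s)$ and $y_s$ in $(1,s)$. Relative to an outcome $\omega$, a token in $(\omega,s)$ has *level* $s$, and a token on the other ladder has level $0$. Let $b_\ell^\omega$ be the mass at level $\ell$, and let $c_\ell^\omega$ be the mass below level $\ell$.

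**Definition** (*Rates*). Fix $\omega$ and drop it from the notation. Put $\chi_\ell=\min\{1,(2c_\ell/\tau-1)_+\}$ for $0\le\ell<k$, and $\chi_k=1$. The *rates* are $r_0=0$ and

$$r_\ell=(1-\varepsilon)\frac{\chi_\ell-\chi_{\ell-1}}{\max(b_\ell,\delta)}+\frac{\varepsilon\ell}{k},\qquad1\le\ell\le k.$$

Since $0=\chi_0\le\dots\le\chi_k=1$, the rates are non-negative and $\sum_\ell b_\ell r_\ell\le1$. Moving mass $h$ between cells changes each rate by at most $Lh$, where

$$L=\frac4{\tau\delta}+\frac1{\delta^2}.$$

**Definition** (*Plan*). Write $X_\ell=\sum_{s\ge\ell}x_s$ and $Y_\ell=\sum_{s<\ell}y_s$. A *plan* for $z$ consists of a real number $v\le X_1$ and two sequences

$$0\le Q_1\le\dots\le Q_{k+1}=1,\qquad0\le S_1\le\dots\le S_{k+1}=1,$$

such that, for $1\le\ell\le k$,

$$Q_\ell\ge v+Y_\ell,\qquad S_\ell\ge1-Q_1+(v-X_\ell)_+.\tag{1}$$

Its *cost* is

$$\sum_{\ell=1}^k\left[\int_{v+Y_\ell}^{Q_\ell}w(t,Q_{\ell+1}-t)\,dt+\int_0^{S_\ell}w(t,S_{\ell+1}-t)\,dt\right].$$

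Plans exist: take $v=0$ and all $Q_\ell=S_\ell=1$. Let $G(z)$ be the infimum of their costs. Let $G^*$ be the value of $G$ when all mass is in $(1,k)$.

Informally, a plan is a route from $z$ to the top of ladder 0. It keeps mass $v$ on that ladder and sends the rest of that ladder's mass to $(1,k)$. It then walks mass down ladder 1, uses the mass that steps off to seed the rungs of ladder 0, and climbs ladder 0. Each step up or down is charged at the rate the pool could pay for it.

The oracle runs as follows.

```
def L_k(E):
  each owner places each token in a cell
  z <- the tally
  for each outcome ω in {0,1}:
    give each token of level ℓ (relative to ω)
      the fraction r_ℓ/N of the successor pool for ω
  return 1 with probability G(z)/G*, otherwise 0
```

## VII. Analysis of $\mathcal L_k$

### A. Introduction

The first lemma says that the output never responds to a climb by more than the pool can pay for. The second says that the output rule nevertheless has the range permitted by Theorem 1.

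**Lemma 1.** *Let $z'$ be obtained from $z$ by moving mass $h$ from one cell to another. Evaluate $b$ and $c$ at $z$.*

*(a) If the mass moves to $(0,k)$, then $G(z')\le G(z)$. If it moves to $(1,k)$, then $G(z')\ge G(z)$.*

*(b) If it moves from level $\ell-1$ to level $\ell$ relative to outcome 1, then $G(z')-G(z)\le h\,w(c_\ell^1,b_\ell^1)$.*

*(c) If it moves from level $\ell-1$ to level $\ell$ relative to outcome 0, then $G(z)-G(z')\le h\,w(c_\ell^0,b_\ell^0)$.*

**Lemma 2.** *We always have $G^*>0$. Moreover:*

*(a) If $\tau=\delta$, then $G^*\ge-k\ln\big((1-2^{-1/k})^2+3\delta\big)$.*

*(b) If $\tau=1/4$ and $\delta=1/(2k)$, then $G^*\ge k\ln(1+k/4)$.*

Both lemmas are proved in the appendix.

Lemma 1(a) gives $0\le G\le G^*$, so the oracle is well defined. When all mass is in $(0,k)$, the plan with $v=1$, $Q_\ell=1$ and $S_\ell=0$ for $\ell\le k$ costs nothing. Thus the oracle returns $\omega$ with certainty when all mass is in $(\omega,k)$.

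### B. Incentive Compatibility

**Lemma 3.** *Let the pool be $\theta$-dispersed with $\theta<\varepsilon/(kL)$. Call a reporter exceptional if she gains more than $(1-\varepsilon)G^*V$ from the false output. If the exceptional reporters own mass at most $\tau/2$, then the game has a strict truthful elimination sequence of depth $k$.*

*Proof.* Measure levels relative to the `True` outcome. Exceptional reporters keep all their messages. For every other reporter $j$, let $R_j^\ell$ consist of the messages that put all her tokens at level $\ell$ or higher.

Consider any profile in $\prod_iR_i^{\ell-1}$. Then $c_{\ell-1}\le\tau/2$, so $\chi_s=0$ for $s\le\ell-1$, and $r_{\ell-1}=\varepsilon(\ell-1)/k$. Also $\chi_\ell\ge\mathbf 1[c_\ell>\tau]$. Hence

$$r_\ell-r_{\ell-1}\ge(1-\varepsilon)w(c_\ell,b_\ell)+\frac\varepsilon k,\qquad r_k-r_{\ell-1}\ge\frac\varepsilon k.\tag{2}$$

Suppose that a non-exceptional reporter has a token at level $\ell-1$, and put $h=1/N$. When she moves it, we first value the move at the old rates and then update the rates. The update costs her at most $V\theta Lh$, which is less than $Vh\varepsilon/k$.

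*Case 1: she prefers the false output.* She moves the token to level $\ell$. By (2), her payment rises by more than $(1-\varepsilon)Vh\,w(c_\ell,b_\ell)$. By Lemma 1(b) or (c), the probability of the `True` output rises by at most $h\,w(c_\ell,b_\ell)/G^*$. She is not exceptional, so she strictly gains.

*Case 2: she does not prefer the false output.* She moves the token to level $k$. By (2), her payment strictly rises. By Lemma 1(a), the probability of the `True` output does not fall.

The profile stays in $\prod_iR_i^{\ell-1}$, so she can repeat this for each of her tokens at level $\ell-1$. The resulting message lies in $R_j^\ell$ and does not depend on the others' messages. The sequence is therefore strict.

In any profile surviving round $k$, we have $c_k\le\tau/2$. Raise the remaining tokens to level $k$, one level at a time. Every step has $w=0$, so by Lemma 1 no step increases the probability of the `True` output. That probability ends at one, so it was one already. ∎

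**Theorem 3.** *Let $|\Omega|=2$, $k\ge1$ and $0<\kappa<\kappa_k$. There are parameters and a $\theta>0$ such that $\mathcal L_k$ strictly secures $\kappa V$ at depth $k$ on every $\theta$-dispersed pool.*

*Proof.* The bound in Lemma 2(a) tends to $\kappa_k$ as $\delta\to0$. Choose $\tau=\delta$ and $\varepsilon$ so small that $(1-\varepsilon)G^*\ge\kappa$. No reporter is then exceptional, and Lemma 3 applies to any $\theta<\varepsilon/(kL)$. ∎

Together with Theorem 1, this shows that $\kappa_k$ is the exact threshold for two outcomes as $\theta\to0$.

### C. Individual Rationality

Under Theorem 3, the only surviving profile puts every token at the top of the `True` ladder. There $r_k=1$, so each reporter keeps exactly her share of the pool and nothing is burned. The same holds under honest play in $\mathcal B$. With the reporting fee paid beforehand, all payoffs equal those of honest play in the simple oracle of [1].

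### D. More Outcomes

**Theorem 4.** *Let $|\Omega|=d+1$ and $0<\kappa<\kappa_k$. On every sufficiently dispersed pool, some oracle strictly secures $\kappa V$ at depth $dk$.*

Hence, for each fixed $\Omega$, the threshold for dispersed pools at depth $k$ is $\Theta(k\log k)\,V$ as $k\to\infty$.

*Proof.* Write $\Omega=\{0,\dots,d\}$, and take the parameters from Theorem 3. For each $q=1,\dots,d$, every token is placed in a cell for the binary question "is $q$ the `True` outcome?". The oracle draws independent answers using $G/G^*$. It returns the largest $q$ answered affirmatively, or $0$ if there is none.

To allocate the pool for $\omega$, measure levels on each question relative to the answer that is correct under $\omega$. Number the pairs $(q,\ell)$, $1\le\ell\le k$, lexicographically by $i=1,\dots,dk$. For $i=(q,\ell)$, let $b_i$ be the mass at level $\ell$ on question $q$. Let $c_i$ be the maximum, over $(q',\ell')\le i$, of the mass below level $\ell'$ on question $q'$. Define $\chi_i$ from $c_i$ as before, with $\chi_0=0$ and $\chi_{dk}=1$. The rate for $i$ is

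$$(1-\varepsilon)\frac{\chi_i-\chi_{i-1}}{\max(b_i,\delta)}+\frac{\varepsilon\ell}{dk},$$

and level 0 has rate zero. A token earns the sum of its $d$ rates, so at most the whole pool is assigned.

In round $i=(q,\ell)$, eliminate the messages with a token below level $\ell$ on question $q$. At that point $\chi_{i-1}=0$, so (2) holds for question $q$ with $\varepsilon/(dk)$ in place of $\varepsilon/k$. Updating the rates after a move costs at most $V\theta dLh$. This is below $Vh\varepsilon/(dk)$ if $\theta<\varepsilon/(d^2kL)$.

All earlier questions are by now answered correctly. So an affirmative answer to $q$, rather than a negative one, is worth

$$\Pr[\text{no later answer is affirmative}]\cdot\big(u_j(q)-u_j(\gamma)\big)$$

to reporter $j$, where $\gamma=\omega$ if $\omega<q$ and $\gamma=0$ otherwise. This has magnitude at most $\kappa V$, and the sign of its second factor does not depend on the profile. The two cases in the proof of Lemma 3, chosen according to that sign, show that the elimination is strict. After $dk$ rounds every answer is correct. ∎

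### E. Total Benefit

The condition in [1] is stated for the total benefit $I$. With two outcomes, $I=\sum_j\big(u_j(\text{false})-u_j(\texttt{True})\big)_+$. For this quantity we obtain the threshold up to an absolute constant.

**Theorem 5.** *Let $|\Omega|=2$, and let $n>72k^3$ reporters own equal shares. With suitable parameters, $\mathcal L_k$ has a strict truthful elimination sequence of depth $k$ whenever*

$$I\le\frac{n}{16}\,k\ln(1+k/4)\,V.$$

*Conversely, if an oracle with $n$ reporters has a truthful elimination sequence of depth $k$ whenever $I\le I^*$, then $I^*\le n\kappa_kV$.*

*Proof.* Take $\tau=1/4$, $\delta=1/(2k)$ and $\varepsilon=1/2$. Then $L\le36k^2$, so $1/n<\varepsilon/(kL)$. By Lemma 2(b), each exceptional reporter gains more than $\frac12k\ln(1+k/4)V$. There are therefore at most $n/8$ of them, and Lemma 3 applies. For the converse, the oracle secures $I^*/n$ at depth $k$, so Theorem 1 applies. ∎

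A similar factor of $n$ appears, in a different model, in the bribery resistance of alerting protocols [13].

### F. Weaknesses

Our results concern the reporters. The open questions in [1] also ask that the querier strictly prefer to punish liars. We assume that behavior and do not derive it.

The dispersion required by Theorem 3 becomes more demanding as $k$ grows and as $\kappa$ approaches $\kappa_k$. We have not found the exact threshold for a fixed distribution of tokens, or for $k\ge2$ with more than two outcomes.

The ladder is designed to show that Theorem 1 is sharp, and it can be harsh outside equilibrium. If $k\ge2$ and mass $\tau$ chooses the false ladder, then tokens at the top of the `True` ladder keep only a fraction $\varepsilon$ of their value. We have also not studied the cost of evaluating $G$ on a blockchain.

## VIII. Limits in the Cooperative Model

Our oracles see tokens and not identities. A coalition with transferable utility therefore acts as one reporter, and Theorems 2–4 continue to hold if its combined mass and exposure obey the stated bounds.

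Unrestricted coalitions cannot be tolerated at these stakes by any oracle. The reporters together can send the messages that they would have sent had another outcome been `True`. They lose at most $V$, so this is profitable whenever that outcome is worth more than $V$ to them. Our positive results likewise do not cover bribes that are conditioned on individual reports.

## IX. Conclusion

In the non-cooperative model, with queriers who adopt the `True` pool, $k$ rounds of dominance secure at most $2k\ln\frac1{1-2^{-1/k}}$ times the pool's value per reporter. Sufficiently dispersed pools approach this bound for all finite outcome spaces when $k=1$, and for two outcomes at every depth. In the binary case, securing a large exposure $J=\Lambda V$ therefore takes $(1+o(1))\,\Lambda/(2\ln\Lambda)$ rounds, and no finite oracle does it in fewer.

## References

1. A. K. Williams and J. Peterson. Decentralized common knowledge oracles. *Ledger*, 2019. arXiv:1912.01215.
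2. J. Peterson, J. Krug, M. Zoltu, A. K. Williams and S. Alexander. Augur: a decentralized oracle and prediction market platform. arXiv:1501.01042.
3. R. Freeman, S. Lahaie and D. M. Pennock. Crowdsourced outcome determination in prediction markets. arXiv:1612.04885.
4. J. Liu, S. Yang, X. Zhao, K. Nayak and F. Zhang. The oracle is not enough: secure settlement for prediction markets. arXiv:2611.31866.
5. Lituus Foundation. Augur Lituus white paper, 2026. (Cited from memory.)
6. A. Braun and N. Haeusle. Collusion-proof decentralized autonomous organizations. Working paper, 2023.
7. M. Mueller-Frank and S. Xiong. On the robustness of blockchain-based oracle mechanisms. Working paper, 2025.
8. D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60, 1992.
9. J. Glazer and R. W. Rosenthal. A note on Abreu–Matsushima mechanisms. *Econometrica* 60, 1992.
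10. R. Saran. Bounded depths of rationality and implementation with complete information. *Journal of Economic Theory* 165, 2016.
11. H. Matsushima and S. Noda. Mechanism design with blockchain enforcement. Working paper, 2020.
12. E. Winter. Incentives and discrimination. *American Economic Review* 94, 2004.
13. M. Mouallem, L. Breidenbach, I. Eyal and A. Juels. Resilient alerting protocols for blockchains. arXiv:2602.10892.

## Appendix: Calculations

### Proof of Lemma 1

Primes denote quantities at $z'$. Note that $c_\ell^0=1-X_\ell$, $b_\ell^0=x_\ell$, $c_\ell^1=X_1+Y_\ell$ and $b_\ell^1=y_\ell$ for $1\le\ell\le k$.

**Part (a).** We begin with a comparison. Let $(v,Q,S)$ be a plan for one tally. Suppose that a second tally, marked with tildes, and a number $\tilde v\le\tilde X_1$ satisfy

$$\tilde v+\tilde Y_s\ge v+Y_s,\qquad\tilde v-\tilde X_s\le v-X_s\qquad(1\le s\le k).$$

Put $\tilde Q_s=\max(Q_s,\tilde v+\tilde Y_s)$ for $s\le k$. This sequence is nondecreasing and at most one, and $(\tilde v,\tilde Q,S)$ is a plan for the second tally. Each interval $[\tilde v+\tilde Y_s,\tilde Q_s]$ is a point or lies inside $[v+Y_s,Q_s]$, and no integrand has increased. So the new plan costs no more than the old one.

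If the mass moves to $(0,k)$, apply the comparison from $z$ to $z'$. Take $\tilde v=v$ if the mass came from ladder 0, and $\tilde v=v+h$ if it came from ladder 1.

If the mass moves to $(1,k)$, then $X_s\ge X_s'$ and $Y_s\ge Y_s'$ for all $s\le k$. Apply the comparison from $z'$ to $z$ with $\tilde v=v$.

**Part (b).** Let $(v,Q,S)$ be a plan for $z$. Keep it if $\ell\ge2$, and replace $v$ by $v-h$ if $\ell=1$. In both cases we obtain a plan for $z'$. The only change in cost is that the lower limit of the $\ell$th $Q$-integral falls by $h$.

On the added interval, $t\le v+Y_\ell\le c_\ell^1$. Also $Q_{\ell+1}\ge v+Y_\ell+y_\ell$. This follows from (1) if $\ell<k$, and from $v\le X_1$ if $\ell=k$. Thus $Q_{\ell+1}-t\ge y_\ell$, and the added cost is at most $h\,w(c_\ell^1,y_\ell)$.

**Part (c).** If $\ell=1$, we may assume that the mass comes from $(1,k)$. Indeed, moving it there first does not decrease $G(z)$, by (a), and changes neither $c_1^0$ nor $x_1$. So in all cases $X_\ell'=X_\ell+h$, while the other $X_s$ and all of $Y_1,\dots,Y_k$ are unchanged.

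Let $(v,Q,S)$ be a plan for $z'$, and put $a=1-Q_1+(v-X_\ell)_+$. If $S_\ell\ge a$, then (1) already holds at $z$. Otherwise $v>X_\ell$, because $S_\ell\ge1-Q_1$. Using $Q_1\ge v$, we then have

$$a-h\le S_\ell<a\le1-X_\ell=c_\ell^0,\qquad S_{\ell+1}\ge a+x_\ell.$$

The last inequality follows from (1) if $\ell<k$, and from $Q_1\ge v$ if $\ell=k$. Raise $S_\ell$ to $a$. The sequence remains nondecreasing, and (1) now holds at $z$. The $\ell$th $S$-integral grows by at most $h\,w(c_\ell^0,x_\ell)$, and no other integral grows.

It remains to ensure $v\le X_1$. If $e=v-X_1>0$, subtract $e$ from $v$ and from $Q_1,\dots,Q_k$. These stay non-negative, and (1) is preserved because $X_1\ge X_s$ for all $s$. Each $Q$-interval shifts left by $e$. At corresponding points, the first argument of $w$ decreases and the second does not, so the cost does not increase.

We have turned every plan for $z'$ into a plan for $z$ at an extra cost of at most $h\,w(c_\ell^0,x_\ell)$. ∎

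### Proof of Lemma 2

When all mass is in $(1,k)$, we have $X_\ell=Y_\ell=0$ for $\ell\le k$. Every plan has $v\le0$ and $S_1+Q_1\ge1$. Since $w(t,\cdot)=0$ for $t\le0$, its cost is $\Phi(S)+\Phi(Q)$, where

$$\Phi(S)=\sum_{\ell=1}^k\ln\left(1+\frac{(S_\ell-\tau)_+}{S_{\ell+1}-S_\ell+\delta}\right)\ge0.$$

By symmetry we may assume that $s=S_1\ge1/2$. The first term of $\Phi(S)$ is at least $\ln\big(1+\frac{1/2-\tau}{1+\delta}\big)$, so $G^*>0$.

**Part (a).** When $\tau=\delta$, the $\ell$th term of $\Phi(S)$ is at least $-\ln(1-S_\ell/S_{\ell+1}+\delta/s)$. The ratios $S_\ell/S_{\ell+1}$ have product $s$. Applying the AM–GM inequality twice gives

$$e^{-\Phi(S)/k}\le1-s^{1/k}+\frac\delta s.\tag{3}$$

If $s=1$, this proves the claim. Otherwise put $\alpha=s^{1/k}$ and $\bar\alpha=(1-s)^{1/k}$. Inequality (3) holds for any sequence with positive first term, and its right side decreases in that term. Since $Q_1\ge1-s$,

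$$e^{-\Phi(S)/k}\le1-\alpha+2\delta,\qquad e^{-\Phi(Q)/k}\le\min\left\{1,\;1-\bar\alpha+\frac\delta{1-s}\right\}.$$

Multiplying, and using $1-\alpha\le1-s$, we obtain

$$e^{-(\Phi(S)+\Phi(Q))/k}\le(1-\alpha)(1-\bar\alpha)+3\delta.$$

Let $\xi=\sqrt{\alpha\bar\alpha}$ and $\rho=2^{-1/k}$. Then $\xi^{2k}=s(1-s)\le1/4$, so $\xi\le\rho$. By the Cauchy–Schwarz inequality,

$$(1-\alpha)(1-\bar\alpha)=\frac{\xi^{2k}}{\sum_{i=0}^{k-1}\alpha^i\,\sum_{i=0}^{k-1}\bar\alpha^i}\le\Big(\sum_{i=1}^k\xi^{-i}\Big)^{-2}\le\Big(\sum_{i=1}^k\rho^{-i}\Big)^{-2}=(1-\rho)^2.$$

Taking logarithms gives the stated bound for every plan.

**Part (b).** Here $S_\ell-\tau\ge1/4$ for every $\ell$, and the gaps $S_{\ell+1}-S_\ell$ average at most $1/(2k)$. The function $t\mapsto\ln\big(1+\frac1{4(t+\delta)}\big)$ is convex and decreasing. With $\delta=1/(2k)$, Jensen's inequality gives $\Phi(S)\ge k\ln(1+k/4)$. ∎
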